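# Quantum Tilted Loss Beyond the Projector Benchmark: Universal Gradient Bounds and the Optimal Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus obstruct the training of variational quantum algorithms, and nonlinear objectives have been proposed to restore the gradient. For the quantum tilted loss (QTL), Qiu, Lumbreras, Li and Rebentrost proved that a tilt linear in the number of qubits $n$ gives gradient variance $\Omega(1/n^2)$, for one projector observable and one product ansatz. We show that this behavior is universal. Consider any Hamiltonian with a unique ground state and gap $\Delta$, and any nonconstant circuit of Clifford gates and independently parameterized Pauli rotations, of subexponential size, that can prepare this state. A negative tilt of magnitude $(\log 4+o(1))\,n/\Delta$ then gives total gradient variance $\Omega(\Delta^2/n^2)$, at any depth. The constant $\log 4$ is optimal. We also bound individual derivatives, locate the transitions of the original benchmark, and, for circuits with a two-axis input layer, find the optimal dependence on ground-state degeneracy. These results concern exact gradients, which can still require exponentially many shots to estimate.

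## I. Introduction

A variational quantum algorithm searches for a ground state by adjusting the angles of a parameterized circuit. When the objective is an expectation value, its gradient at a random starting point is often exponentially small in the number of qubits. Such barren plateaus occur for deep circuits [1], and for global observables they occur already at depth one [2].

One response is to make the objective nonlinear. Li et al. proposed a Gibbs objective [3]. Kieferová, Ortiz Marrero and Wiebe observed that unbounded losses escape the usual no-go theorems, and gave sufficient conditions for large gradients under unitarily invariant ensembles [4]. Ma and Li described the amplification through the chain rule, assuming that an alignment factor stays large [5]. Tseng, Chen and Kao recently obtained constant gradient variance for a normalized two-observable loss in a Haar-random model [6]. Bounds without design assumptions are known for linear losses on Pauli-rotation circuits, but they decay exponentially with the size of the light cone [7].

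The closest result is due to Qiu, Lumbreras, Li and Rebentrost [8], who developed the Gibbs objective into the QTL with tilt parameter $\gamma$. Their Theorem 12 concerns a global projector and a single layer of $X$ rotations. It shows that the gradient variance decays exponentially at small fixed tilt and is $\Omega(1/n^2)$ at $\gamma=-2(n-1)\log(8/3)\approx-1.96n$. They attribute this to the projector, the product circuit and the growing tilt, and they do not claim it beyond that benchmark.

In this work, we remove the first two assumptions and determine how large the tilt has to be. Our main contributions are:

- **A universal gradient bound.** The inverse-square bound holds for the total gradient variance of every nonconstant Pauli-rotation circuit that can prepare the unique ground state of a gapped observable. Depth, connectivity and locality are unrestricted (Theorem 5).
- **Individual derivatives and degenerate spectra.** An algebraic criterion gives bounds on single derivatives, in variance and with high probability (Theorem 6). With polynomially many low-lying levels $r$, a two-axis input layer gives the optimal order $n/(r\gamma^2)$ for any subsequent circuit (Theorem 7).
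- **The optimal tilt.** The universal threshold is $|\gamma|\Delta\approx n\log4\approx1.39n$. In the benchmark of [8], the variance changes behavior earlier, at $2n\log(\pi/2)\approx0.90n$, while typical gradients stay exponentially small until $n\log4$ (Theorem 8).

## II. Tilted Loss on Pauli-Rotation Circuits

### A. Notations and preliminaries

Logarithms are natural. A *Pauli-rotation ansatz* on $n$ qubits is
$$
|\psi(\theta)\rangle=R_m(\theta_m)\cdots R_1(\theta_1)|0^n\rangle,\qquad R_k(\theta_k)=e^{-i\theta_kP_k/2},
$$
where the $P_k$ are arbitrary Hermitian Pauli strings. The angles are independent and uniform on $(-\pi,\pi)$. This form covers circuits with fixed Clifford gates, since these can be commuted to the end and absorbed into the observable.

Let $\mathcal C$ be the linear span of the states $|\psi(\theta)\rangle$. The ansatz is *nonconstant* if $\dim\mathcal C\ge2$. It is *commuting* if there are mutually commuting Pauli strings $Q_k$ such that $|\psi(\theta)\rangle=\prod_ke^{-i\theta_kQ_k/2}|0^n\rangle$ for all $\theta$.

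The observable $O$ has eigenvalues $E_1\le E_2\le\cdots$ and a ground state $|g\rangle$. We write $\Delta_r=E_{r+1}-E_1$, $\Delta=\Delta_1$, and
$$
A(\theta)=\langle g|\psi(\theta)\rangle,\qquad p=|A|^2,\qquad \omega=\|\Pi_{\mathcal C}|g\rangle\|^2,
$$
where $\Pi_{\mathcal C}$ projects onto $\mathcal C$. Thus $\omega=1$ if the ansatz can prepare $|g\rangle$ or if its states span the whole space. For $0<\delta<1$, set
$$
\Lambda_N(\delta)=4\sqrt{N\log(1/\delta)}+4\log(1/\delta),\qquad
\tau_n(\delta)=n\log4+\Lambda_n(\delta)+\log(1/\delta).
$$

### B. Definitions and properties

Throughout, $\gamma<0$. The QTL of [8] is
$$
\mathcal L_\gamma(\theta)=\frac1\gamma\log Z_\gamma(\theta),\qquad Z_\gamma(\theta)=\langle\psi(\theta)|e^{\gamma O}|\psi(\theta)\rangle .
$$
The *projector benchmark* [2, 8] has $m=n$, $P_k=X_k$ and $O=O_G=\mathbb I-|0^n\rangle\langle0^n|$.

Each derivative $\partial_k\mathcal L_\gamma$ has mean zero by periodicity. Its variance can be dominated by exponentially rare events, so we prove our lower bounds for a more demanding quantity.

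**Definition 1 (Clipped variance).** The clipped variance of angle $k$ is $\Gamma_k=\mathbb E\min\{1,\gamma^2(\partial_k\mathcal L_\gamma)^2\}$.

It satisfies $\mathrm{Var}[\partial_k\mathcal L_\gamma]\ge\Gamma_k/\gamma^2$ and $\Pr[\gamma^2(\partial_k\mathcal L_\gamma)^2\ge\Gamma_k/2]\ge\Gamma_k/2$.

Two properties drive our results. The first is that depth cannot push the typical ground-state probability far below $\omega4^{-n}$.

**Lemma 2 (Typical overlap).** *For every Pauli-rotation ansatz and every state $|g\rangle$ with $\omega>0$,*
$$
\Pr\big[p<\omega\,4^{-n}e^{-\Lambda_n(\delta)}\big]\le\delta .
$$

The proof is in Appendix A. Related small-ball estimates are known for random tensors and Haar-random gates [9, 10].

The second property is a symmetry of the amplitude. A *signed shift* is a map $\sigma$ of the form $\theta_j\mapsto\pm\theta_j+c_j$.

**Definition 3 (Reflectable angle).** Angle $k$ is *reflectable with weight $w$* if there are a set $S$ of $w$ other angles, a signed shift $\sigma$ and a constant phase $\lambda$ such that $A\circ\sigma=\lambda A$, where $\sigma$ has a minus sign at $k$ and fixes every angle outside $S\cup\{k\}$.

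In the benchmark $A=\prod_j\cos(\theta_j/2)$, so every angle is reflectable with weight zero. Reflections also exist much more generally.

**Proposition 4 (Existence of reflections).**

1. *If $P_{k-1}=P_{k+1}$ anticommutes with $P_k$, then $k$ is reflectable with weight $2$ for every $|g\rangle$.*
2. *If $|g\rangle$ is a stabilizer state, every angle on which $p$ depends is reflectable.*
3. *If the ansatz is not commuting, some angle is reflectable for every $|g\rangle$.*
4. *If the ansatz is nonconstant and prepares $|g\rangle$ up to a phase, some angle is reflectable.*

The proof is in Appendix B. It generates symmetries by propagating Pauli operators, as in the $\sigma$-pulse method of Fontana et al. [11], and then determines what happens when this construction fails.

## III. Trainability: Universal Gradient Bounds

### A. The full gradient

We now state the main result.

**Theorem 5 (Universal gradient bound).** *Let $\Delta>0$, and consider a Pauli-rotation ansatz with $m$ angles that satisfies at least one of the following conditions:*

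- *it is nonconstant and prepares $|g\rangle$ up to a phase;*
- *it is not commuting and $\omega>0$.*

*If $|\gamma|\Delta\ge\tau_n\big(\tfrac1{1024m}\big)+\log(1/\omega)$, then*
$$
\sum_{k=1}^m\mathrm{Var}[\partial_k\mathcal L_\gamma]\ \ge\ \frac1{\gamma^2}\sum_{k=1}^m\Gamma_k\ \ge\ \frac1{256\,\gamma^2}.
$$

The proof is in Appendix C. For $m=e^{o(n)}$ and $\omega=e^{-o(n)}$, the smallest admissible tilt has $|\gamma|\Delta=(\log4+o(1))n$, and the bound is $\Omega(\Delta^2/n^2)$. Under the second condition the ansatz need not come close to the ground state.

The mechanism is interference. Above the threshold, Lemma 2 lets us replace $Z_\gamma$ by its ground-state term. As a function of one angle, $p$ is an interference pattern $|a+be^{i\theta_k}|^2$, and $\log p$ is flat only when one branch dominates. A reflection exchanges the two branches, so each dominates equally often. We show that the dominant branch cannot switch without producing visible interference.

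### B. Individual parameters

The same argument controls each reflectable angle separately.

**Theorem 6 (Individual derivatives).** *Let $\Delta,\omega>0$, and let angle $k$ of a Pauli-rotation ansatz be reflectable with weight $w$.*

1. *If $|\gamma|\Delta\ge\tau_n\big(\tfrac1{32(w+1)}\big)+\log(1/\omega)$, then*
$$
\mathrm{Var}[\partial_k\mathcal L_\gamma]\ge\frac{\Gamma_k}{\gamma^2}\ge\frac1{8(w+1)\gamma^2}.
$$
2. *If $|\gamma|\Delta\ge\tau_n(\delta)+\Lambda_w(\delta)+\log(2/\omega)$, then with probability at least $1-6\delta$,*
$$
|\partial_k\mathcal L_\gamma|\ge\frac{\delta\,e^{-\Lambda_w(\delta)}}{6|\gamma|}.
$$

The proof is in Appendix C. For the benchmark, $w=0$ recovers the $\Omega(1/n^2)$ bound of [8], at their schedule and also at smaller tilts. The case $w=2$ applies to the middle angle of every Euler gate $R_zR_xR_z$. When $\omega=1$, each such derivative has size $\Omega(\Delta/n)$ at the threshold with probability $0.99$, wherever the gate sits and however deep the circuit is.

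**Remark (MaxCut).** Consider multi-angle QAOA [12] of polynomial size on a graph whose maximum cut $\{x,\bar x\}$ is unique. Such a graph is connected, and Appendix A then identifies $\mathcal C$ with the sector $X^{\otimes n}=1$. Adding $\mathbb I-X^{\otimes n}$ to the cost Hamiltonian leaves the loss unchanged. It makes the stabilizer state $(|x\rangle+|\bar x\rangle)/\sqrt2$ the unique ground state, with $\Delta\ge1$ and $\omega=1$. Hence, at a tilt linear in $n$, every angle that affects the success probability has gradient variance $\Omega(1/(mn^2))$.

### C. Degenerate and closely spaced levels

If the circuit begins with two rotations on each qubit, we can drop both the uniqueness of the ground state and the Clifford structure.

**Theorem 7 (Degenerate spectra).** *Let*
$$
|\psi\rangle=U\bigotimes_{j=1}^ne^{-i\phi_jZ/2}e^{-i\theta_jX/2}|0\rangle,
$$
*where $U$ is any unitary, fixed or random, independent of these $2n$ angles. Let $r,\ell\ge1$ satisfy $\binom n\ell\ge2r$, and put $M=2^{14\ell}r$. If $|\gamma|\Delta_r\ge\tau_n\big(\tfrac1{16M}\big)$, then, summing over the $2n$ angles,*
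$$
\sum_k\mathrm{Var}[\partial_k\mathcal L_\gamma]\ge\frac1{\gamma^2}\sum_k\Gamma_k\ge\frac{n}{2M\gamma^2}.
$$
*Conversely, if $U$ is Haar random and $O=\mathbb I-\Pi$ for a projector of rank $r\ge2$, the sum of the variances is at most $2n/((r-1)\gamma^2)$ for every $\gamma<0$.*

The proof is in Appendix D. For $r$ polynomial in $n$ one can take $\ell$ constant, so the order $n/(r\gamma^2)$ is optimal. The lowest $r$ levels may be spaced arbitrarily, and $U$ may contain shared parameters.

## IV. Limits and Regimes of the Tilt

### A. Critical tilts

We next show that the threshold cannot be lowered to leading order.

**Theorem 8 (Critical tilts).** *Let $O=O_G$, so that $\Delta=1$, and fix $0<c<\log4$.*

1. *In the projector benchmark, for every $\gamma<0$,*
$$
\tfrac12\sqrt{e^{|\gamma|}-1}\,\big(\tfrac2\pi\big)^{n-1}-1\ \le\ \gamma^2\,\mathrm{Var}[\partial_k\mathcal L_\gamma]\ \le\ \tfrac12\sqrt{e^{|\gamma|}-1}\,\big(\tfrac2\pi\big)^{n-1}.
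$$
2. *In the projector benchmark, $\Gamma_k\le e^{-\Omega(n)}$ whenever $|\gamma|\le cn$.*
3. *There is a family of nonconstant Pauli-rotation ansätze of constant depth, each preparing the ground state, such that $\gamma^2\sum_k\mathrm{Var}[\partial_k\mathcal L_\gamma]\le e^{-\Omega(n)}$ whenever $|\gamma|\le cn$.*

The proof is in Appendix E. Part 3 shows that $\log4$ is the optimal constant in Theorem 5, even for the ordinary variance. Part 1 shows that the variance at the schedule of [8] is in fact $\Theta\big((16/(3\pi))^n/n^2\big)$, which grows exponentially. Together with Theorem 6, we obtain three regimes for the benchmark at $\gamma=-cn$.

| Tilt rate | Gradient variance | Typical derivative |
|---|---|---|
| $0<c<2\log(\pi/2)$ | exponentially small | exponentially small |
| $2\log(\pi/2)<c<\log4$ | exponentially large | exponentially small |
| $c>\log4$ | exponentially large | $\Omega(1/n)$ |

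### B. Necessity of the hypotheses

None of the structural assumptions in Theorem 5 can simply be deleted.

**Proposition 9 (Obstructions at every tilt).**

1. *Every commuting ansatz has a state $|g\rangle\in\mathcal C$ for which the QTL of $\mathbb I-|g\rangle\langle g|$ is constant.*
2. *For the benchmark ansatz there is a projector observable with a two-dimensional ground space containing $|0^n\rangle$ such that $\gamma^2\mathrm{Var}[\partial_k\mathcal L_\gamma]=O(0.901^n)$ for all $k$ and all $\gamma<0$.*
3. *If non-stabilizer input states are allowed, there is a nonconstant ansatz on $n+1$ qubits that prepares a unique gapped ground state and has $\gamma^2\mathrm{Var}[\partial_k\mathcal L_\gamma]\le2^{1-n}$ for all $k$ and all $\gamma<0$.*

The proof is in Appendix F. Part 1 and Theorem 5 give a classification: a Pauli-rotation ansatz obeys the gradient bound for all unique ground states in its span exactly when it is not commuting.

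### C. Gradient resolvability

A large exact gradient need not be measurable. In the benchmark $p=4^{-n+o(n)}$ at a typical point, so polynomially many measurements of $O_G$ almost never return the ground-state outcome. Classical post-processing cannot repair this kind of concentration [13]. Our results therefore support the trainability–estimability trade-off of [8], and establish its landscape side for a general class of circuits. They apply most directly when overlaps are computed with high precision, as in tensor-network circuit optimization with a logarithmic fidelity [14].

## V. Conclusion and Discussions

The recovery of gradients under a linear tilt is a general property of Pauli-rotation circuits. It follows from a depth-independent overlap bound and a reflection symmetry of the amplitude, and the required tilt is $n\log4$ in units of the inverse gap. We have not shown that gradient descent reaches the ground state. Three questions remain open.

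1. **Shared parameters.** Standard QAOA has amplitudes of high degree in each angle. Our bounds cover it only after the input layer of Theorem 7 is added.
2. **Dependence on the weight.** We do not know whether the factor $1/(w+1)$ in Theorem 6 is optimal.
3. **Noise.** Noise adds a background to $Z_\gamma$ that can hide the ground-state interference. It would be useful to know how much noise the bounds tolerate.

# Supplemental material

## Appendix A: Proof of Lemma 2

A polynomial is *multi-affine* if it has degree at most one in each variable. The first assertion below is a case of Mahler's coefficient inequality [15].

**Lemma 10.** *Let $F\not\equiv0$ be multi-affine in $N$ independent uniform variables on the unit circle, and let $Y=\log|F|^2$. Then $\mathbb EY\ge\log|c|^2$ for every coefficient $c$ of $F$. Moreover, each of the two events $\pm(Y-\mathbb EY)>\Lambda_N(\delta)$ has probability at most $\delta$.*

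*Proof.* The case $N=0$ is trivial. Write $F=a+bz_j$, with $a,b$ independent of $z_j$. Jensen's formula gives
$$
\mathbb E_{z_j}\log|a+bz_j|=\log\max\{|a|,|b|\}.
$$
Induction on $N$ yields the coefficient bound. Since $Y$ is bounded above, it is integrable.

For $0\le u\le1$ and $|s|\le1/4$, Parseval's identity gives $\mathbb E|1+uz|^{2s}=\sum_{l\ge0}\binom sl^2u^{2l}$. For $l\ge1$ we have $|\binom sl|\le4|s|\,|\binom{-1/4}l|$. Gauss's summation formula gives $\sum_{l\ge0}\binom{-1/4}l^2=\Gamma(1/2)/\Gamma(3/4)^2<19/16$. Hence
$$
\mathbb E|1+uz|^{2s}\le1+3s^2\le e^{3s^2}.\tag{A1}
$$

The martingale difference $D_j=\mathbb E[Y|z_1,\dots,z_j]-\mathbb E[Y|z_1,\dots,z_{j-1}]$ is the average over $z_{j+1},\dots,z_N$ of
$$
\log\frac{|a+bz_j|^2}{\max\{|a|,|b|\}^2}.
$$
Convexity of the exponential and (A1) give $\mathbb E[e^{sD_j}|z_1,\dots,z_{j-1}]\le e^{3s^2}$. Therefore $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{3Ns^2}$ for $|s|\le1/4$.

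Put $L=\log(1/\delta)$ and $s=\min\{1/4,\sqrt{L/(3N)}\}$. By Markov's inequality, each tail beyond $3Ns+L/s$ has probability at most $\delta$. Finally, $3Ns+L/s\le2\sqrt{3NL}+4L\le\Lambda_N(\delta)$. ∎

*Proof of Lemma 2.* We isolate at most $n$ angles by tracking the surviving stabilizers, a bookkeeping familiar from stabilizer simulation (see, e.g., [16]).

Let $\mathcal D_k$ be the group of products of $Z_1,\dots,Z_n$ that commute with $P_1,\dots,P_k$. Let $\mathcal C_k$ be its joint $+1$ eigenspace, so $\mathcal C_0$ is spanned by $|0^n\rangle$. If $\mathcal D_k=\mathcal D_{k-1}$, then $R_k$ acts unitarily on $\mathcal C_k=\mathcal C_{k-1}$.

Otherwise call $k$ a *pivot*. Then $\mathcal D_k$ has index two in $\mathcal D_{k-1}$, so $\dim\mathcal C_k=2\dim\mathcal C_{k-1}$. The space $P_k\mathcal C_{k-1}$ lies in $\mathcal C_k$. It is orthogonal to $\mathcal C_{k-1}$, because $P_k$ anticommutes with an element of $\mathcal D_{k-1}$. Thus
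$$
J_k(\xi\otimes|0\rangle)=\xi,\qquad J_k(\xi\otimes|1\rangle)=P_k\xi
$$
defines a unitary $J_k:\mathcal C_{k-1}\otimes\mathbb C^2\to\mathcal C_k$, and $R_k(\theta_k)\xi=J_k(\xi\otimes e^{-i\theta_kX/2}|0\rangle)$.

There are $\nu\le n$ pivots. By induction,
$$
|\psi(\theta)\rangle=W\bigotimes_{k\text{ pivot}}e^{-i\theta_kX/2}|0\rangle,
$$
where $W:(\mathbb C^2)^{\otimes\nu}\to\mathcal C_m$ is unitary and depends only on the other angles. These product states span $(\mathbb C^2)^{\otimes\nu}$, so $\mathcal C=\mathcal C_m$.

Condition on the non-pivot angles. Up to a phase, each tensor factor is $(|+\rangle+z_k|-\rangle)/\sqrt2$ with $z_k=e^{i\theta_k}$. Hence $p=|F|^2$ for a multi-affine $F$ whose $2^\nu$ coefficients have squared moduli summing to $2^{-\nu}\omega$. One of these squared moduli is at least $4^{-\nu}\omega\ge4^{-n}\omega$. Lemma 10 completes the proof. ∎

## Appendix B: Proof of Proposition 4

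For a Pauli string $V$ we have
$$
VR_j(\theta)=R_j(\pm\theta)V,\qquad P_jR_j(\theta)=iR_j(\theta+\pi),\tag{B1}
$$
with the minus sign exactly when $V$ anticommutes with $P_j$. Part 1 follows: shifting $\theta_{k\pm1}$ by $\pi$ and negating $\theta_k$ multiplies the circuit by $-1$.

For the other parts, identify Pauli strings modulo phases with $\mathbb F_2^{2n}$, and let $\perp$ denote the commutant. Let $\mathcal T$ be a subspace of strings that have $|g\rangle$ as an eigenvector, and define
$$
G_k^-=\mathrm{span}(Z_1,\dots,Z_n,P_1,\dots,P_k),\qquad G_k^+=\mathrm{span}(P_k,\dots,P_m)+\mathcal T.
$$
Call $k$ *linked* if some $V\in G_k^-\cap G_k^+$ anticommutes with $P_k$. Write $|\psi_k\rangle=R_k\cdots R_1|0^n\rangle$.

**Step 1: a linked angle is reflectable.** Replacing $V$ by $VP_k$ if necessary, assume $V\in\mathrm{span}(P_{k+1},\dots,P_m)+\mathcal T$. Choose a Hermitian representative and write
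$$
A=\big(\langle g|R_m\cdots R_{k+1}V\big)\big(V|\psi_k\rangle\big).
$$
Factor the right copy of $V$ into generators of $G_k^-$. Using (B1), move each factor to its own gate, or to $|0^n\rangle$, and absorb it there. This produces a constant phase and a signed shift of $\theta_1,\dots,\theta_k$. The sign at $k$ is negative because $V$ anticommutes with $P_k$.

The left copy is absorbed in the same way into the later gates and $\langle g|$. It changes only $\theta_{k+1},\dots,\theta_m$. Hence $k$ is reflectable.

**Step 2: an angle that is not linked.** In this case
$$
P_k\in(G_k^-\cap G_k^+)^\perp=(G_k^-)^\perp+(G_k^+)^\perp.
$$
Elements of $(G_k^-)^\perp$ are represented by the group $\mathcal D_k$ of Appendix A. So there is $D_k\in\mathcal D_k$ such that the Hermitian string $Q_k=P_kD_k$ commutes with $P_k,\dots,P_m$ and with $\mathcal T$. Since $D_k|\psi_{k-1}\rangle=|\psi_{k-1}\rangle$,
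$$
|\psi_k\rangle=e^{-i\theta_kQ_k/2}|\psi_{k-1}\rangle.\tag{B2}
$$

**Step 3: conclusion.** For part 2, let $\mathcal T$ be the stabilizer of $|g\rangle$, so $\mathcal T^\perp=\mathcal T$. If $k$ is not linked, the rotation in (B2) commutes with all later gates and acts on $\langle g|$ as a phase. Then $p$ does not depend on $\theta_k$.

For part 3, take $\mathcal T=\{0\}$ and suppose that no angle is linked. For $j<k$, the string $Q_j$ commutes with $P_k$. It also commutes with $D_k$, because $P_j$ and $D_j$ do. Thus all the $Q_k$ commute, and (B2) shows that the ansatz is commuting.

For part 4, by part 3 we may assume that the ansatz is commuting. If it prepares $|g\rangle$ at $\theta^*$, then up to a constant phase
$$
A(\theta)=\langle0^n|\prod_je^{-i(\theta_j-\theta_j^*)Q_j/2}|0^n\rangle .
$$
Since the ansatz is nonconstant, some $Q_k$ anticommutes with some $Z_i$. Conjugating the product by $Z_i$ preserves $A$. It negates $\theta_j-\theta_j^*$ exactly when $Q_j$ anticommutes with $Z_i$. Hence $k$ is reflectable. ∎

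## Appendix C: Proofs of Theorems 5 and 6

### 1. Reduction to the low-energy levels

Shifting $O$ by a constant does not change the gradient, so assume $E_1=0$. Let $\Pi_r$ project onto the $r$ lowest eigenvectors, and set $p_r=\langle\psi|e^{\gamma O}\Pi_r|\psi\rangle$. Then $p_r\ge p_1=p$. Define
$$
I_k=\mathbb E\min\{1,(\partial_k\log p_r)^2\}.
$$

**Lemma 11.** *At any point where $e^{\gamma\Delta_r}\le\eta\,p_r$,*
$$
|\gamma\,\partial_k\mathcal L_\gamma|\ge\frac{|\partial_k\log p_r|-\eta/2}{1+\eta}.\tag{C1}
$$
*If the bound of Lemma 2 holds and $|\gamma|\Delta_r\ge\tau_n(\delta)+\log(1/\omega)$, then $\Gamma_k\ge I_k-4\delta$.*

*Proof.* Write $Z_\gamma=p_r+y$. As a function of $\theta_k$, the remainder $y$ is a trigonometric polynomial of degree at most one with values in $[0,e^{\gamma\Delta_r}]$. Hence $|\partial_ky|\le e^{\gamma\Delta_r}/2$. Now (C1) follows from $\gamma\partial_k\mathcal L_\gamma=(\partial_kp_r+\partial_ky)/(p_r+y)$.

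By (C1), $\min\{1,|\gamma\partial_k\mathcal L_\gamma|\}\ge\min\{1,|\partial_k\log p_r|\}-3\eta/2$. After squaring the two minima, the loss is at most $3\eta$. The tilt condition and Lemma 2 allow $\eta=\delta$ outside an event of probability $\delta$. ∎

### 2. Interference visibilities

For the rest of this appendix $r=1$. The function $F=e^{i\sum_j\theta_j/2}A$ is multi-affine in $z_j=e^{i\theta_j}$, and $F\not\equiv0$ because $\omega>0$. Writing $F=a+bz_k$, define almost everywhere
$$
v_k=\frac{2|ab|}{|a|^2+|b|^2},\qquad f_k=\frac{|a|^2-|b|^2}{|a|^2+|b|^2}.
$$
These do not depend on $\theta_k$, and $v_k^2+f_k^2=1$.

Given the other angles, $p$ is proportional to $1+v_k\cos t$, where $t$ is a translate of $\theta_k$. Therefore
$$
|\partial_k\log p|=\frac{v_k|\sin t|}{1+v_k\cos t}.\tag{C2}
$$
Integrating only over $\cos t\le0$, where the denominator is at most one, gives
$$
I_k\ge\tfrac14\,\mathbb Ev_k^2.\tag{C3}
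$$

The next lemma is the central estimate. Subscripts on $\mathbb E$ and $\mathrm{Var}$ indicate the single angle being averaged.

**Lemma 12.** *Let $j\ne k$, and fix all other angles so that the restriction of $F$ is not identically zero. Then*
$$
\mathrm{Var}_jf_k\le\mathbb E_jv_k^2,\qquad \mathrm{Var}_jf_k\le32\,\mathbb E_kv_j^2 .
$$

*Proof.* Write $z=z_j$, $a=a_0+a_1z$ and $b=b_0+b_1z$.

*First inequality.* Let $N=|a|^2+|b|^2$. If $N$ vanishes somewhere on the circle, then $a$ and $b$ are multiples of one linear factor, and $f_k$ is constant almost everywhere.

Otherwise $N$ is a positive trigonometric polynomial of degree at most one, so $N=c|1-\bar\zeta z|^2$ with $c>0$ and $|\zeta|<1$. The map $\mu(z)=(z-\zeta)/(1-\bar\zeta z)$ sends the circle onto itself, and on the circle
$$
N\mu=c\,(z-2\zeta+\zeta^2\bar z).
$$
Hence $N$, $N\,\mathrm{Re}\,\mu$ and $N\,\mathrm{Im}\,\mu$ are three linearly independent real trigonometric polynomials of degree at most one. They form a basis of that space, which contains $Nf_k$.

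It follows that $f_k=\mathrm{Re}\,h$ on the circle, where $h=\alpha+\kappa\mu$ with $\alpha$ real and $\kappa$ complex. Since $|f_k|\le1$ and $\mu$ covers the circle, $|\alpha|+|\kappa|\le1$. Thus $|h|\le1$.

The function $h$ is holomorphic near the closed disc, so $\mathbb E_j(h-\mathbb E_jh)^2=0$. Its real and imaginary parts therefore have equal variance, and
$$
\mathrm{Var}_jf_k=\mathrm{Var}_j(\mathrm{Im}\,h)\le\mathbb E_j(\mathrm{Im}\,h)^2\le\mathbb E_j(1-f_k^2)=\mathbb E_jv_k^2 .
$$

*Second inequality.* Put $x_i=(a_i,b_i)\in\mathbb C^2$ and $s_i=\|x_i\|^2$, and rescale so that $s_0+s_1=1$. Then $f_k$ is the expectation of the Pauli matrix $Z$ in the normalized vector $x_0+zx_1$.

Suppose $s_1\le s_0$; the other case is symmetric. The angle between the complex lines through $x_0$ and $x_0+zx_1$ has sine at most $\sqrt{s_1/s_0}$. The two expectations of $Z$ differ by at most twice this sine. Hence
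$$
\mathrm{Var}_jf_k\le4s_1/s_0\le16s_0s_1 .
$$

The two branches for angle $j$ are $a_i+b_iz_k$, $i=0,1$. Their squared moduli have the form $s_i(1+u_i\cos(\theta_k-t_i))$ with $0\le u_i\le1$. These sum to at most $2$, so $v_j^2$ is at least their product. Averaging gives
$$
\mathbb E_kv_j^2\ge s_0s_1\big(1+\tfrac12u_0u_1\cos(t_0-t_1)\big)\ge\tfrac12s_0s_1 .
$$
Combining the last two displays proves the claim. ∎

### 3. Using the reflection

Let $k$ be reflectable, with set $S$ and signed shift $\sigma$. Comparing the coefficients of $e^{\pm i\theta_k/2}$ in $A\circ\sigma=\lambda A$ gives
$$
|a|\circ\sigma=|b|,\qquad |b|\circ\sigma=|a|.\tag{C4}
$$
The map $\sigma$ preserves the uniform law of the angles in $S$ and fixes the remaining arguments of $a$ and $b$. Thus $f_k$ has conditional mean zero given the angles outside $S$.

The Efron–Stein inequality [17] states that $\mathrm{Var}f\le\sum_j\mathbb E\,\mathrm{Var}_jf$ for a square-integrable function of independent variables. Applied conditionally, it gives
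$$
1-\mathbb Ev_k^2=\mathbb Ef_k^2\le\sum_{j\in S}\mathbb E\,\mathrm{Var}_jf_k .
$$
The two inequalities of Lemma 12 now yield, respectively,
$$
\mathbb Ev_k^2\ge\frac1{w+1},\qquad\sum_{j=1}^m\mathbb Ev_j^2\ge\frac1{32}.\tag{C5}
$$

*Proof of Theorem 5.* Proposition 4 supplies a reflectable angle. With $\delta=1/(1024m)$, Lemma 11, (C3) and (C5) give
$$
\sum_j\Gamma_j\ge\frac1{128}-4m\delta=\frac1{256}.\qquad∎
$$

*Proof of Theorem 6.* For part 1, take $\delta=1/(32(w+1))$. The same three results give $\Gamma_k\ge\frac1{4(w+1)}-4\delta=\frac1{8(w+1)}$.

For part 2, condition on the angles outside $S\cup\{k\}$. By (C4), almost surely $a$ and $b$ are both nonzero multi-affine polynomials in $w$ variables, and $\log|a|^2$ and $\log|b|^2$ have the same mean. By Lemma 10, these logarithms differ by at most $2\Lambda_w(\delta)$ except with probability $4\delta$. In that case
$$
v_k\ge\min\{|a/b|,|b/a|\}\ge e^{-\Lambda_w(\delta)}.
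$$
Also $|\sin t|\ge\delta$ except with probability $\frac2\pi\arcsin\delta\le\delta$. Then (C2) gives $|\partial_k\log p|\ge\eta:=\frac\delta2e^{-\Lambda_w(\delta)}$.

By the tilt condition and Lemma 2, $e^{\gamma\Delta}\le\eta p$ except with probability $\delta$. Outside these events, (C1) gives $|\gamma\partial_k\mathcal L_\gamma|\ge\eta/(2+2\eta)\ge\eta/3$. ∎

## Appendix D: Proof of Theorem 7

For the lower bound, condition on $U$ and assume $E_1=0$. Let $|\chi\rangle$ be the product state before $U$, and let $K=U^\dagger e^{\gamma O}\Pi_rU$. Then $K\succeq0$ has rank $r$, and $p_r=\langle\chi|K|\chi\rangle$.

Conditioning also on the $\phi_j$ leaves the benchmark ansatz with a rotated target. So the bound of Lemma 2 holds with $\omega=1$, and $p_r>0$ almost surely. Let $\bar I_j$ be the sum of $I_k$ over the two angles of qubit $j$.

**Step 1: small gradients force local operators toward the identity.** Let $J$ be a set of $s\ge1$ qubits. Contract $K$ on both sides with the factors of $|\chi\rangle$ outside $J$, and rescale the result to have trace $2^s$. Expand this operator in Pauli strings as $K_J=\mathbb I+\sum_{P\ne\mathbb I}c_PP$.

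Let $h=\langle\chi_J|K_J|\chi_J\rangle$, which is proportional to $p_r$ as a function of the angles in $J$. Since $0\le h\le2^s$ and $h$ has degree at most one in each angle, $|\partial h|\le2^s$. Therefore
$$
(\partial h)^2\le4^s\min\{1,(\partial\log p_r)^2\}.
$$

The Bloch coordinates $\sin\theta\sin\phi$, $-\sin\theta\cos\phi$ and $\cos\theta$ are centered and orthogonal, with second moments at least $1/4$. So the variance of $h$ over the angles in $J$ is at least
$$
4^{-s}\sum_{P\ne\mathbb I}c_P^2\ge8^{-s}\|K_J-\mathbb I\|_\infty^2 .
$$
By Fourier expansion, that variance is at most the sum of the mean squared derivatives of $h$. Averaging over the remaining angles gives
$$
\mathbb E\|K_J-\mathbb I\|_\infty^2\le32^s\sum_{j\in J}\bar I_j.\tag{D1}
$$

**Step 2: low rank prevents this.** For each set $S$ of $\ell$ qubits, obtain $|\chi^S\rangle$ by adding $\pi$ to $\theta_j$ for every $j\in S$. Let $u_S$ be the unit vector along $K^{1/2}|\chi^S\rangle$. These $N=\binom n\ell$ vectors lie in an $r$-dimensional space.

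Cauchy–Schwarz applied to the eigenvalues of their Gram matrix gives the Welch bound [18], $\sum_{S,T}|\langle u_S,u_T\rangle|^2\ge N^2/r$. Since $N\ge2r$, the average of $|\langle u_S,u_T\rangle|^2$ over pairs $S\ne T$ is at least $1/(2r)$.

Let $J=S\triangle T$. The states $|\chi^S\rangle$ and $|\chi^T\rangle$ agree outside $J$, where their angles are still uniform. On $J$ they restrict to orthogonal unit vectors $x$ and $y$. Forming $K_J$ from their common part, we have
$$
|\langle u_S,u_T\rangle|^2=\frac{|\langle x|K_J|y\rangle|^2}{\langle x|K_J|x\rangle\langle y|K_J|y\rangle}\le4\|K_J-\mathbb I\|_\infty^2 .
$$
Indeed, if the norm is at most $1/2$, both factors in the denominator are at least $1/2$. Otherwise the right side exceeds one.

We have $|J|\le2\ell$, and by symmetry each qubit lies in $J$ for at most a fraction $2\ell/n$ of the pairs. Hence (D1) gives
$$
\frac1{2r}\le4\cdot32^{2\ell}\cdot\frac{2\ell}n\sum_j\bar I_j .
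$$
Since $16\ell\le2^{4\ell}$, we obtain $\sum_j\bar I_j\ge n/M$. Lemma 11 with $\delta=1/(16M)$ then gives $\sum_k\Gamma_k\ge n/M-8n\delta=n/(2M)$.

**Step 3: the converse.** Put $D=2^n$ and $q=\langle\psi|\Pi|\psi\rangle$. Since $Z_\gamma=e^\gamma+(1-e^\gamma)q$, we have $|\gamma\partial\mathcal L_\gamma|\le|\partial q|/q$.

Fix the angles. The component $\chi'$ of $\partial|\chi\rangle$ orthogonal to $|\chi\rangle$ has norm at most $1/2$, and $\partial q=2\,\mathrm{Re}\langle\psi|\Pi U|\chi'\rangle$. Given $|\psi\rangle$, the vector $U|\chi'\rangle$ is isotropic in its orthogonal complement. Thus
$$
\mathbb E[(\partial q)^2\mid\psi]\le\frac{q(1-q)}{D-1}.
$$
The variable $q$ has the $\mathrm{Beta}(r,D-r)$ law, so $\mathbb E[(1-q)/q]=(D-r)/(r-1)$. Each of the $2n$ angles therefore has $\gamma^2\mathrm{Var}[\partial\mathcal L_\gamma]\le1/(r-1)$. ∎

## Appendix E: Proof of Theorem 8

As a function of $\theta_k$, $Z_\gamma$ is proportional to $1+v\cos t$ with $0\le v<1$. Let $\varrho=(1+v)/(1-v)$ be the ratio of its maximum to its minimum. Integration by parts gives
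$$
\mathbb E_k(\partial_k\log Z_\gamma)^2=-\mathbb E\frac{v\cos t}{1+v\cos t}=\frac1{\sqrt{1-v^2}}-1=\frac{\varrho^{1/2}+\varrho^{-1/2}}2-1 .
$$
Consequently
$$
\tfrac12\sqrt{\varrho-1}-1\le\gamma^2\,\mathbb E_k(\partial_k\mathcal L_\gamma)^2\le\tfrac12\sqrt{\varrho-1}.\tag{E1}
$$

We also use the following fact, obtained by differentiating at $s=0$. If $X\ge0$ is bounded and $-\infty<\mathbb E\log X<0$, then
$$
\mathbb EX^s<1\quad\text{for some }s\in(0,1/2).\tag{E2}
$$
For $O_G$, the function $Z_\gamma$ is proportional to $1+(e^{|\gamma|}-1)p$.

**Part 1.** In the benchmark, $\varrho-1=(e^{|\gamma|}-1)B$ with $B=\prod_{j\ne k}\cos^2(\theta_j/2)$. Average (E1) and use $\mathbb E\sqrt B=(2/\pi)^{n-1}$.

**Part 2.** By (E1), $\Gamma_k\le\mathbb E\min\{1,\sqrt{e^{cn}B}\}\le\mathbb E(e^{cn}B)^s$ for $0<s<1/2$. Since $\mathbb E\log\cos^2(\theta/2)=-\log4<-c$, we can apply (E2) to $e^c\cos^2(\theta/2)$. The resulting bound is exponentially small.

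**Part 3.** Let $n$ be a multiple of a constant $d$, chosen below. On each block of $d$ qubits, with independent angles, prepare
$$
\Big(\prod_{j=1}^de^{-i\theta_jX_j/2}\Big)e^{-i\phi Z_1/2}e^{-i\theta_0X^{\otimes d}/2}|0^d\rangle .
$$
This ansatz is nonconstant and prepares $|0^n\rangle$ at zero angles. We have $p=\prod_iq_i$, where the block probabilities are independent copies of
$$
q=|C+e^{i\phi'}S|^2,\qquad C=\prod_{j=0}^d\cos\frac{\theta_j}2,\qquad S=\prod_{j=0}^d\sin\frac{\theta_j}2,
$$
with $\phi'=\phi-(d+1)\pi/2$.

The variable $T=\log|S/C|$ is a sum of $d+1$ independent variables with density $1/(\pi\cosh x)$. It therefore has a bounded density, and $\mathbb E|T|=O(\sqrt d)$. Jensen's formula gives
$$
\mathbb E\log q=\mathbb E\log\max\{C^2,S^2\}=\mathbb E\log|CS|+\mathbb E|T|=-(d+1)\log4+O(\sqrt d).
$$
Fix $d$ so large that this is less than $-cd$. By (E2), fix $s\in(0,1/2)$ with $\lambda:=\mathbb E(e^{cd}q)^s<1$.

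Consider an angle of the first block. Let $q_\pm$ be the maximum and minimum of $q_1$ over this angle, and put $x=(e^{|\gamma|}-1)\prod_{i\ge2}q_i$. Then
$$
\varrho-1=\frac{x(q_+-q_-)}{1+xq_-}\le\min\Big\{x,\frac{q_+}{q_-}\Big\}.
$$
By (E1) and independence of the blocks,
$$
\gamma^2\mathrm{Var}[\partial\mathcal L_\gamma]\le\mathbb Ex^s\;\mathbb E(q_+/q_-)^{1/2-s}\le e^{cds}\lambda^{n/d-1}\,\mathbb E(q_+/q_-)^{1/2-s}.
$$

The last expectation does not depend on $n$, so it remains to show that it is finite.

- For the angle $\phi$, we have $q_+/q_-=\coth^2(T/2)$. Finiteness follows from $1-2s<1$ and the bounded density of $T$.
- For $\theta_j$, the function $q$ is a quadratic form in $(\cos\frac{\theta_j}2,\sin\frac{\theta_j}2)$ with determinant $q_+q_-=\sin^2\phi'\prod_{l\ne j}\frac14\sin^2\theta_l$. Since $q_+\le1$, we have $q_+/q_-\le1/(q_+q_-)$. Finiteness follows because $|\sin|^{-(1-2s)}$ is integrable.

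Summing over the $O(n)$ angles completes the proof. ∎

## Appendix F: Proof of Proposition 9

**Part 1.** Decompose $|0^n\rangle=\sum_s|g_s\rangle$ into joint eigenspaces of the $Q_k$, indexed by $s\in\{\pm1\}^m$. Then $|\psi(\theta)\rangle=\sum_se^{-is\cdot\theta/2}|g_s\rangle$. The exponentials are linearly independent, so each $|g_s\rangle$ lies in $\mathcal C$. Also $|\langle g_s|\psi(\theta)\rangle|$ is constant. Take $|g\rangle$ along any nonzero $|g_s\rangle$.

**Part 2.** Let $O=\mathbb I-\Pi$, where $\Pi$ projects onto the span of $|0^n\rangle$ and $|+^n\rangle$. With $|h\rangle=(|0^n\rangle-2^{-n/2}|+^n\rangle)/\sqrt{1-2^{-n}}$ and $B$ as in Appendix E,
$$
\langle\psi|\Pi|\psi\rangle=2^{-n}+|\langle h|\psi\rangle|^2,\qquad|\langle h|\psi\rangle|\le\sqrt2\,(\sqrt B+2^{-n}).
$$
Hence $\varrho-1\le2^{n+1}(\sqrt B+2^{-n})^2$ at every negative tilt. By (E1),
$$
\gamma^2\mathrm{Var}[\partial_k\mathcal L_\gamma]\le2^{n/2}\big((2/\pi)^{n-1}+2^{-n}\big),
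$$
and $2\sqrt2/\pi<0.901$.

**Part 3.** Take both the input and the ground state to be
$$
|g\rangle=\sqrt{1/3}\,|0\rangle|0^n\rangle+\sqrt{2/3}\,|1\rangle|+^n\rangle,
$$
with $O=\mathbb I-|g\rangle\langle g|$. Apply $X$ rotations to the last $n$ qubits. Then $|A|=|2+G|/3$, where $G=\prod_j(1+e^{i\theta_j})/2$. Since $|G|\le1$ and $|\partial_kG|=\sqrt B/2$,
$$
|\gamma\partial_k\mathcal L_\gamma|\le|\partial_k\log p|\le\frac{2|\partial_kG|}{|2+G|}\le\sqrt B .
$$
The claim follows from $\mathbb EB=2^{1-n}$. ∎
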